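# Cubic Regret for Convex Bandits with Bernoulli Feedback and Zero Optimal Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that stochastic convex bandits with Bernoulli feedback and zero optimal loss have minimax regret $\Theta(d^3\log n)$ on every convex body, for dimension $d\ge200$ and horizon $n\ge d^8$. Under log-normal multiplicative noise of level $\sigma\ge1$, minimising the same losses to accuracy $\epsilon\le d^{-10}$ takes $\Theta(\sigma^2d^3\log(1/\epsilon))$ evaluations, again for $d\ge200$. All hidden constants are universal. The upper bounds are non-constructive.

**Keywords:** Bandits, zeroth-order convex optimisation, lower bounds, small-loss regret.

## 1. Introduction

Fix a convex body $\mathcal K\subset\mathbb R^d$ and let $\mathscr F_0$ be the set of Borel convex functions $\mathcal L:\mathcal K\to[0,1]$ whose minimum value $\mathcal L_\star$ is zero. In round $t$ a learner plays $X_t\in\mathcal K$ and sees a Bernoulli variable $Y_t$ with conditional mean $\mathcal L(X_t)$. The regret $\mathfrak R_n=\mathbb E[\sum_{t=1}^n\mathcal L(X_t)]$ is then the expected number of failures. Write $\mathfrak R_n^\star(\mathcal K)$ for the infimum over learners of the worst-case regret on $\mathscr F_0$.

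Lattimore and György (2021) proved a regret bound of $\tilde O(d^{4.5}\sqrt n)$ in a model where the law of the noise may depend on the action. They single out Bernoulli feedback as the example that distinguishes this model from homogeneous noise. When $\mathcal L_\star=0$, Bernoulli noise fades as the learner improves. We determine, up to a universal constant, how far their bound can be improved in this case.

**Theorem 1** *There are universal constants $c,C>0$ such that for every convex body $\mathcal K\subset\mathbb R^d$:*

*(a) if $d\ge200$ and $n\ge d^8$, then $\mathfrak R_n^\star(\mathcal K)\ge c\,d^3\log n$;*

*(b) if $n\ge2$, then $\mathfrak R_n^\star(\mathcal K)\le C\,d^3\log n$.*

The exponent is larger than recent progress suggests. A regret bound of $d^p\sqrt n$ often has a small-loss counterpart of order $d^p\sqrt{n\mathcal L_\star}+d^{2p}$, up to logarithms, and on the ball $p<3/2$ is now achievable. Part (a) shows that no such counterpart exists for any $p<3/2$.

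The same methods apply to multiplicative noise, where
$$Y_t=\mathcal L(X_t)\exp(\sigma G_t-\sigma^2/2)$$
for independent standard Gaussians $G_t$. This noise is not subgaussian. Let $N(\mathcal K,\sigma,\epsilon)$ be the least number of evaluations with which some learner returns $\hat X$ satisfying $\mathbb P(\mathcal L(\hat X)\le\epsilon)\ge0.995$ for every $\mathcal L\in\mathscr F_0$.

**Theorem 2** *There are universal constants $c,C>0$ such that for every convex body $\mathcal K\subset\mathbb R^d$ and $\sigma\ge1$:*

*(a) if $d\ge200$ and $0<\epsilon\le d^{-10}$, then $N(\mathcal K,\sigma,\epsilon)\ge c\,\sigma^2d^3\log(1/\epsilon)$;*

*(b) if $0<\epsilon\le1/2$, then $N(\mathcal K,\sigma,\epsilon)\le C\,\sigma^2d^3\log(d/\epsilon)$.*

**Organisation** Section 4 defines the hard losses, Section 5 analyses a potential function, and Section 6 deduces the lower bounds. The upper bounds rest on one geometric lemma (Section 7) and are proved in Section 8. Two technical lemmas are in the appendices.

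## 2. Related work

**Noise of fixed size** The bound of Lattimore and György (2021) was reduced to $\tilde O(d^{1.5}\sqrt n)$ by Newton methods (Lattimore and György, 2023; Fokkema et al., 2024; Bakhtiari et al., 2026). The corresponding sample complexity, $d^3/\epsilon^2$, is not optimal: Obozov et al. (2026) achieve $\tilde O(d^{2+1/\sqrt2}/\epsilon^2)$ on every convex body. They list noise whose variance decreases near the optimum among their open questions.

The same paper surveys preprints by Peng and Wu and by mt0-svg, which we know only at second hand. These give regret $\tilde O(d^{1.409}\sqrt n)$ for a fixed loss on the ball, and a lower bound of order $d^{1.5}\sqrt n$ for losses that change over time.

**Lower bounds for a fixed loss** The closest work is by Rajaraman and Han (2026). For additive Gaussian noise they prove regret $\Omega(d^{4/3}\sqrt n)$ at long horizons and sample complexity $\Omega(d^{5/2}/\epsilon^2)$ at high precision. Nguyen and Do (2026) extend their method to other norms.

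We borrow three ideas from Rajaraman and Han: hiding a target behind an unknown linear map, measuring knowledge of the map by a partial trace of the posterior Fisher information, and projecting onto the directions that remain unlearnt. Our use of Hardy's inequality parallels their use of Sobolev's. The new ingredients are a family whose minimum is exactly zero and an accounting by log-determinant, which charges the learner at every scale. The potential is familiar from upper bounds for linear bandits (Dani et al., 2008), and the integration by parts from the van Trees inequality (Gill and Levit, 1995).

**Information-theoretic upper bounds** We follow the route through minimax duality and information ratios (Russo and Van Roy, 2014; Bubeck et al., 2015; Bubeck and Eldan, 2018; Lattimore, 2020). Bubeck and Sellke (2020) adapted this route to small losses. Here the task is to obtain a ratio of $O(d^2)$ with no logarithmic factor.

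**Multiplicative noise** This model has been studied for evolution strategies (Jebalia et al., 2011) and for smooth convex objectives (Chen and Wild, 2015). We know of no earlier lower bound for it that is cubic in the dimension.

## 3. Preliminaries

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|x\|_M^2=x^\top Mx$. The ball of radius $r$ about the origin is $B_r$, and $x_+=\max(x,0)$. Entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$. The letters $c,C$ denote positive universal constants that may change between appearances.

**Position** Both problems are invariant under affine bijections. By John's theorem we may therefore assume that $B_2\subset\mathcal K\subset B_{2d}$.

**Integration by parts** If $\theta$ has a compactly supported $C^1$ density $p$ and $\Phi$ is a $C^1$ vector field, then
$$\mathbb E[\operatorname{div}\Phi(\theta)]=-\mathbb E[\langle\Phi(\theta),\nabla\log p(\theta)\rangle].\tag{1}$$
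The *cosine law* of half-width $w$ has density $w^{-1}\cos^2(\pi s/(2w))$ on $[-w,w]$. This density is $C^1$ on $\mathbb R$, and its score has mean zero and variance $\pi^2/w^2$.

**Discretisation** For $\eta\in(0,1)$ let $\mathcal K_\eta=(1-\eta/3)\mathcal K$. Since $\mathcal K_\eta+B_{2\eta/3}\subset\mathcal K$, every $\mathcal L\in\mathscr F_0$ is $3/(2\eta)$-Lipschitz on $\mathcal K_\eta$. By convexity its minimum there is at most $\eta/3$. Using an $\eta^2/3$-net, we can assign to each loss a *label* $S\in\mathcal K_\eta$ such that, under any prior,
$$\mathcal L(S)<\eta\qquad\text{and}\qquad H(S)\le d\log(13d/\eta^2).\tag{2}$$

**Minimax duality** Let $\Pi$ be a compact metric space of deterministic policies. Suppose a bounded cost is lower semicontinuous on $\Pi$ for each $\mathcal L$. If for every finitely supported prior some policy in $\Pi$ has average cost at most $v$, then some mixture of policies has cost at most $v$ for every $\mathcal L$. This is the minimax theorem of Fan (1953), applied to the weakly compact set of probability measures on $\Pi$.

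## 4. Outline and hard losses

**Intuition** The loss has a narrow valley along the graph of an unknown matrix $W$, and the floor of the valley slopes gently towards an unknown target $u$. To see the slope, the learner must learn $W$ accurately in many directions. Under noise of fixed size it can do so cheaply, by playing high on the walls where the signal is strong. In our models the noise grows with the loss and cancels this advantage. Halving the uncertainty about $Wa$ for a single direction $a$ always costs order $d^2$. There are order $d$ directions and order $\log n$ scales.

**The losses** Assume $d\ge200$ and let $m=\lfloor d/2\rfloor$. For $x\in\mathcal K$, let $a,b\in\mathbb R^m$ be its first two blocks of coordinates. Fix $\kappa=1/(18d^2)$ and $0<\beta\le1/(1100d)$. For $\theta=(W,u)\in\mathbb R^{m\times m}\times\mathbb R^m$ define
$$\psi_u(a)=(1+\|a\|^2-2\langle a,u\rangle)_+,\qquad r_\theta(x)=\begin{pmatrix}Wa-b\\ \beta\psi_u(a)\end{pmatrix},\qquad\mathcal L_\theta(x)=\kappa\|r_\theta(x)\|^2 .$$
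The loss is convex in $x$ and $C^1$ in $\theta$, with
$$\nabla_W\mathcal L_\theta(x)=2\kappa(Wa-b)a^\top,\qquad\nabla_u\mathcal L_\theta(x)=-4\kappa\beta^2\psi_u(a)\,a.\tag{3}$$
The hinge lets the minimum be exactly zero while keeping the second gradient parallel to $a$.

**The prior** The entries of $W$ are independent, with the cosine law of half-width $1/m$. Independently, $u$ is rotationally invariant, and $\|u\|-1.05$ has the cosine law of half-width $0.05$. The joint density $p_0$ is $C^1$ with compact support. The density of $u$ is proportional to $\|u\|^{1-m}$ times that of its norm, so
$$\mathbb E[\|\nabla_u\log p_0\|^2]^{1/2}\le m-1+20\pi\le1.63m.\tag{4}$$

On the support, $\|W\|_F\le1$ and $1\le\|u\|\le1.1$. Hence $\|Wa-b\|^2\le8d^2$ and $\beta\psi_u(a)\le d$, which gives $\mathcal L_\theta\le1/2$ on $\mathcal K$. The loss vanishes at $(a,b)=(u,Wu)$, a point of $B_2$, so $\mathcal L_\theta\in\mathscr F_0$. We also record that
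$$\psi_u(a)\ge\|a-u\|^2-0.21.\tag{5}$$

## 5. A determinant potential

Fix a learner and either noise model, and draw $\theta\sim p_0$. Let $\mathcal H_t$ be generated by the learner's random seed and $Y_1,\dots,Y_t$, and put $\mathbb E_t=\mathbb E[\cdot\mid\mathcal H_t]$. Write $a_t$ for the first block of $X_t$, $r_t=r_\theta(X_t)$ and $\mu_t=\mathcal L_\theta(X_t)$.

For each $x$ we have $\mathcal L_\theta(x)>0$ for almost every $\theta$: if $a\ne0$ then $Wa\ne b$ almost everywhere, and if $a=0$ then $\psi_u(a)=1$. In both models the likelihood of an observation is a $C^1$ function of its mean on $[0,1/2]$. For a positive log-normal observation, it extends smoothly by zero at mean zero. By induction, almost surely $\mu_t>0$ and the posterior has a compactly supported $C^1$ density $p_t$. Thus (1) applies under $\mathbb E_t$.

Let $\zeta_t$ be the derivative of the log-likelihood of $Y_t$ with respect to its mean, evaluated at $\mu_t$. Given $\theta$ and $\mathcal H_{t-1}$, it is centred, with variance
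$$\frac1{\mu_t(1-\mu_t)}\quad\text{(Bernoulli)},\qquad\frac1{\sigma^2\mu_t^2}\quad\text{(multiplicative)}.\tag{6}$$
With $\gamma=\pi^2m^3$, define
$$Z_t=\begin{pmatrix}\nabla_W\log p_0(\theta)\\ 0\end{pmatrix}+2\kappa\sum_{s=1}^t\zeta_sr_sa_s^\top\in\mathbb R^{(m+1)\times m},\qquad M_t=\gamma\,\mathrm{Id}+\mathbb E_t[Z_t^\top Z_t].$$
Then $M_0=2\gamma\,\mathrm{Id}$. By (3), the first $m$ rows of $Z_t$ form $\nabla_W\log p_t(\theta)$, and the last row $z_t^\top$ satisfies
$$\nabla_u\log p_t(\theta)=\nabla_u\log p_0(\theta)-2\beta z_t.\tag{7}$$
The potential is $\mathcal J=\mathbb E[\log\det M_n-\log\det M_0]$.

The first lemma says that the learner cannot get close to the valley in a direction where $M_t$ is small.

**Lemma 3** *Let $x$ be $\mathcal H_t$-measurable with blocks $a\neq0$ and $b$. Then*
$$(m-2)^2\|a\|^2_{M_t^{-1}}\le\frac1{\mathbb E_t[\|r_\theta(x)\|^{-2}]}\le\mathbb E_t[\|r_\theta(x)\|^2].$$

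**Proof** Let $v=M_t^{-1}a$, $y=Wa-b$ and $\tau>0$. The field $\Phi(W)=yv^\top/(\|y\|^2+\tau)$ has divergence
$$\langle a,v\rangle\left(\frac m{\|y\|^2+\tau}-\frac{2\|y\|^2}{(\|y\|^2+\tau)^2}\right)\ge\frac{(m-2)\langle a,v\rangle}{\|y\|^2+\tau}.$$
Put $q=\mathbb E_t[1/(\|y\|^2+\tau)]$. By (1) and Cauchy–Schwarz,
$$(m-2)\langle a,v\rangle\,q\le\sqrt{q\,\mathbb E_t[\|Z_tv\|^2]}\le\sqrt{q\,\langle a,v\rangle}.$$
Therefore $(m-2)^2\langle a,v\rangle q\le1$. The first inequality follows on letting $\tau\downarrow0$ and using $\|r_\theta(x)\|\ge\|y\|$. The second is Jensen's inequality. ■

Next we show that the learner pays for every increase in the potential.

**Lemma 4** *With Bernoulli feedback, $\mathcal J\le8\,\mathbb E[\sum_{t=1}^n\mu_t]/(m-2)^2$. With multiplicative noise, $\mathcal J\le4n/(\sigma^2(m-2)^2)$.*

**Proof** Let $c_t=4\kappa^2\mathbb E_{t-1}[\zeta_t^2\|r_t\|^2]$. By (6), $c_t\le8\kappa$ in the Bernoulli model and $c_t=4\sigma^{-2}\mathbb E_{t-1}[\|r_t\|^{-2}]$ in the multiplicative model. Lemma 3 gives, respectively,
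$$c_t\|a_t\|^2_{M_{t-1}^{-1}}\le\frac{8\,\mathbb E_{t-1}[\mu_t]}{(m-2)^2}\qquad\text{and}\qquad c_t\|a_t\|^2_{M_{t-1}^{-1}}\le\frac4{\sigma^2(m-2)^2}.\tag{8}$$
Since $\|a_t\|^2\le\|a_t\|^2_{M_{t-1}^{-1}}\operatorname{tr}M_{t-1}$, these bounds also show inductively that $Z_t$ is square integrable.

The increment of $Z_t$ is centred given $\theta$ and $\mathcal H_{t-1}$, so $\mathbb E_{t-1}[M_t]=M_{t-1}+c_ta_ta_t^\top$. By concavity of the log-determinant,
$$\mathbb E_{t-1}[\log\det M_t]-\log\det M_{t-1}\le\log\left(1+c_t\|a_t\|^2_{M_{t-1}^{-1}}\right)\le c_t\|a_t\|^2_{M_{t-1}^{-1}}.$$
Take expectations, sum over $t$ and apply (8). ■

Finally, the target cannot be found unless the potential is large.

**Lemma 5** *If $\mathcal J\le\frac m5\log\frac1{1100\beta d}$, then $\mathbb E[\|\hat a-u\|^2]\ge1/4$ for every $\mathcal H_n$-measurable $\hat a\in\mathbb R^m$.*

**Proof** Let $\Lambda=(20\pi m\beta)^{-2}$, which is at least $2^{10}(1100\beta d)^{-2}$. Let $P$ be the orthogonal projection onto the eigenspaces of $M_n$ with eigenvalue at most $\gamma\Lambda$. Every eigenvalue is at least $\gamma$, so
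$$\mathbb E[m-\operatorname{tr}P]\log\Lambda\le\mathbb E[\log\det(M_n/\gamma)]=m\log2+\mathcal J\le\frac m{10}\log\Lambda.$$
Hence $\mathbb E[\operatorname{tr}P]\ge0.9m$. Because $P$ is $\mathcal H_n$-measurable,
$$\mathbb E[\|2\beta Pz_n\|^2]\le4\beta^2\,\mathbb E[\operatorname{tr}(PM_n)]\le4\beta^2m\gamma\Lambda=m^2/100.$$
Apply (1) under $\mathbb E_n$ to the field $u\mapsto P(u-\hat a)$, whose divergence is $\operatorname{tr}P$. By (4), (7) and Cauchy–Schwarz,
$$0.9m\le-\mathbb E[\langle u-\hat a,P\nabla_u\log p_n\rangle]\le(1.63m+0.1m)\,\mathbb E[\|u-\hat a\|^2]^{1/2}.$$
The claim follows since $0.9/1.73>1/2$. ■

## 6. Proof of the lower bounds

**Proof of Theorem 1(a)** Take $\beta=n^{-1/32}/(1100d)$, and let $R=\mathbb E[\sum_t\mu_t]$ be the regret averaged over the prior. If $\mathcal J>\frac m{160}\log n$, then Lemma 4 gives
$$R\ge\frac{m(m-2)^2\log n}{1280}.$$
Otherwise Lemma 5 applies to each $a_t$, and (5) gives $\mathbb E[\psi_u(a_t)]\ge1/25$. By Jensen's inequality and $n\ge d^8$,
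$$R\ge\frac{n\kappa\beta^2}{625}\ge\frac{c\,n^{15/16}}{d^4}\ge c\,d^3n^{1/16}\ge\frac c{16}\,d^3\log n.$$
In either case some loss in the support of the prior has the claimed regret. ■

**Proof of Theorem 2(a)** Take $\beta=600d\sqrt\epsilon$. Since $d\ge200$ and $\epsilon\le d^{-10}$,
$$1100\beta d\le d^{4.6}\sqrt\epsilon\le\epsilon^{1/25}\le1.$$
Suppose that $\mathcal J\le\frac m{125}\log(1/\epsilon)$. Let $\hat a$ be the projection onto $B_{1.1}$ of the first block of $\hat X$. Then $\|\hat a-u\|^2\le4.84$, so Lemma 5 yields
$$\mathbb P(\|\hat a-u\|^2\ge0.22)\ge0.03/4.84>0.005.$$
Projection does not increase the distance to $u$. On this event, (5) therefore gives $\mathcal L_\theta(\hat X)\ge10^{-4}\kappa\beta^2=2\epsilon$.

A learner with the required success probability must thus have $\mathcal J>\frac m{125}\log(1/\epsilon)$. By Lemma 4, it uses $n\ge\sigma^2m(m-2)^2\log(1/\epsilon)/500$ evaluations. ■

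## 7. Exploration

Moving towards a minimiser shrinks a convex loss. This fact underlies the kernel of Bubeck et al. (2017) and the surrogate of Lattimore and György (2021). In homogeneous coordinates it becomes a monotonicity property, which survives composition with any increasing function. We can then work with bounded test functions and avoid logarithmic factors.

**Lifting** Let $\mathcal C=\{t(x,1):x\in\mathcal K_\eta,\ t\ge0\}\subset\mathbb R^D$, where $D=d+1$. We call $t$ the *height* of $t(x,1)$. The *lift* of a convex function $f:\mathcal K_\eta\to\mathbb R$ is $h(t(x,1))=tf(x)$, which is convex and positively homogeneous.

Say that $\phi:\mathcal C\to\mathbb R$ *decreases along* $U\subset\mathcal K_\eta$ if
$$\phi(z+t(y,1))\le\phi(z)\qquad\text{for all }z\in\mathcal C,\ y\in U,\ t\ge0.$$
By subadditivity, the lift of $f$ decreases along $\{f\le0\}$.

**Lemma 6** *Let $S$ be a finitely valued random variable, and for each value $s$ let $U_s\subset\mathcal K_\eta$ be non-empty and open. There are random vectors $A,A',\tilde A\in\mathcal C$, independent of $S$ and with heights in $[1,129]$, that have the following properties.*

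*(a) Let $A_1,\dots,A_{31}$ be copies of $A$, independent of each other and of everything else. For every convex, positively homogeneous $h:\mathcal C\to\mathbb R$,*
$$\mathbb P\Big(h(A')\ge64\max_ih(A_i)\Big)\ge1/8.$$

*(b) If $\phi$ and $(\phi_s)$ are bounded measurable functions on $\mathcal C$, and each $\phi_s$ decreases along $U_s$, then*
$$\mathbb E[\phi(A')-\phi(A)]\le Cd\;\mathbb E[(\phi_S(\tilde A)-\phi(\tilde A))^2]^{1/2}.$$

**Proof**

*Step 1: Construction.* Given $S$, draw $Q$ uniformly from $U_S$. By Lemma 7 in Appendix A, we may change linear coordinates on $\mathbb R^D$ so that the unit vector $V$ in the direction of $(Q,1)$ satisfies $\mathbb E[VV^\top]=\mathrm{Id}/D$. Let $\mathbb E_V$ integrate over $(S,V)$ only, and define
$$\bar v=\mathbb E_V[V],\qquad T(g)=\mathbb E_V[V\tanh\langle g,V\rangle].$$
The point $\bar v$ is interior to $\mathcal C$, since otherwise $V$ would lie in a hyperplane.

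Let $T_0,\dots,T_{31}$ be independent copies of $T(G)$ with $G\sim\mathcal N(0,\mathrm{Id})$. They are symmetric. By Lemma 8 in Appendix B, they have a density $\rho\in W^{1,1}$ with $\int\|\nabla\rho\|^2/\rho\le CD^3$. With $\tau$ independent and uniform on $[0,1]$, set
$$A=33\bar v+T_0,\qquad A'=64\Big(33\bar v+\sum_{i=1}^{31}T_i\Big)+T_0,\qquad\tilde A=A+\tau(A'-A).$$

The difference $v=A'-A$ is independent of $T_0$, and it has the form $\mathbb E_V[\omega V]$ for a weight $\omega=\omega(V)\in[95,4063]$. Each of $A,A',\tilde A$ has the same form with weights in $[32,4097]$. They therefore lie in $\mathcal C$, and after multiplication by a common constant their heights lie in $[1,129]$. This rescaling affects neither (a) nor (b), so we ignore it.

*Step 2: Part (a).* We use the reflection argument behind Lévy's inequality. Write $T_i=\varsigma_iT_i'$ with independent uniform signs $\varsigma_i$ and independent copies $T_i'$ of $T(G)$. Condition on all the $T_i'$ and $A_i$.

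Let $\mu'$ be the largest of the values $h(33\bar v\pm T_j')$ for $1\le j\le31$. Fix an index $j$ and a sign attaining it, and let $e$ be a subgradient of $h$ at the corresponding interior point. With probability $1/2$, $\varsigma_j$ is the maximising sign. Independently, with probability at least $1/2$,
$$\Big\langle e,\ T_0/64+\sum_{i\notin\{0,j\}}T_i\Big\rangle\ge0.$$
When both events occur, $h(A'/64)\ge\mu'$.

Finally, $\mu'$ dominates $\max_jh(33\bar v+T_j')$, which is an independent copy of $\max_ih(A_i)$. Hence $\mu'\ge\max_ih(A_i)$ with probability at least $1/2$, and (a) follows.

*Step 3: Part (b).* Extend all functions by zero outside $\mathcal C$. The convolution $F(z)=\int\phi(z+x)\rho(x)\,dx$ is $C^1$, with $\nabla F(z)=-\int\phi(z+x)\nabla\rho(x)\,dx$. Define $F_s$ from $\phi_s$ in the same way.

Condition on $T_1,\dots,T_{31}$ and $\tau$, and let $z=33\bar v+\tau v$. Since $z+T_0\in\mathcal C$ and $\phi_S$ decreases along $U_S$, we have $\langle\nabla F_S(z),V\rangle\le0$. As $\omega\ge0$,
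$$\begin{aligned}\langle\nabla F(z),v\rangle&\le\mathbb E_V[\omega\,\langle\nabla F(z)-\nabla F_S(z),V\rangle]\\&\le4063\left(\mathbb E_V\int(\phi-\phi_S)^2(z+x)\,\rho(x)\,dx\right)^{1/2}\left(\mathbb E_V\int\frac{\langle\nabla\rho,V\rangle^2}\rho\right)^{1/2}.\end{aligned}$$
Because $\mathbb E[VV^\top]=\mathrm{Id}/D$, the last factor is at most $CD$. Integrating the left side over $\tau$ gives $F(33\bar v+v)-F(33\bar v)$. Averaging over $T_1,\dots,T_{31}$ and applying Jensen's inequality proves (b). ■

## 8. Proof of the upper bounds

Both proofs start from a finitely supported prior on $\mathscr F_0$, with the label $S$ from (2). By continuity, each label $s$ has a non-empty open set $U_s\subset\mathcal K_\eta$ on which $\mathcal L<\eta$ for every loss in the support with that label. Lemma 6 is applied with these sets and the current posterior law of $S$.

### Proof of Theorem 1(b)

We may assume that $n>d$, since the regret is at most $n$. Let $\eta=1/n$.

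**Step 1: A point of disagreement** Under the current posterior, let $f=\mathbb E[\mathcal L]$ and $f_s=\mathbb E[\mathcal L\mid S=s]$. If $f(x)\le2\eta$ for some $x\in\mathcal K_\eta$, play that point. Otherwise, let $h$ and $h_s$ be the lifts of $f-\eta$ and $f_s-\eta$. Then $h>0$ on $\mathcal C\setminus\{0\}$.

The ramp $\chi(y)=\min(1,(y-1)_+)$ satisfies
$$|\chi(y')-\chi(y)|\le2\min(1,|y'/y-1|)\qquad(y>0,\ y'\in\mathbb R).\tag{9}$$
For $y\le2$ this holds because $\chi$ is 1-Lipschitz. For $y>2$ the only non-trivial case is $0\le y'<2$, where $1-\chi(y')\le2-y'\le2(1-y'/y)$.

Condition on $A_1,\dots,A_{31}$ and set $\mu=\max_ih(A_i)$. Apply Lemma 6(b) to $\phi=\chi(h/\mu)$ and $\phi_s=\chi(h_s/\mu)$, and then average over the $A_i$. Lemma 6(a) gives $\mathbb E[\phi(A')]\ge1/8$, while exchangeability gives $\mathbb E[\phi(A)]\le\mathbb P(h(A)>\mu)\le1/32$. With (9),
$$\mathbb E\left[\min\left(1,\big(h_S(\tilde A)/h(\tilde A)-1\big)^2\right)\right]\ge c/d^2.$$
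The ratio does not depend on the height, and $\tilde A$ is independent of $S$. So there is an $x\in\mathcal K_\eta$ such that, with $\Delta=f(x)-\eta\in[f(x)/2,f(x)]$,
$$\mathbb E\left[\min\left(\Delta^2,(f_S(x)-f(x))^2\right)\right]\ge c\,\Delta^2/d^2.\tag{10}$$
Play this $x$.

**Step 2: Information gain** The Bernoulli relative entropy satisfies $\mathrm{kl}(p,q)\ge(p-q)^2/(2\max(p,q))$, and it increases as $p$ moves away from $q$. For $\Delta\le q$ it follows that $\mathrm{kl}(p,q)\ge\min(\Delta^2,(p-q)^2)/(4q)$. By (10), the information gained about $S$ in this round is
$$I_t=\mathbb E[\mathrm{kl}(f_S(x),f(x))]\ge c\,f(x)/d^2.$$

**Step 3: Combining** In every round the posterior mean loss is at most $2\eta+Cd^2I_t$. By the chain rule and (2), the Bayesian regret is at most
$$2+Cd^2H(S)\le Cd^3\log n.$$
Deterministic policies with actions in $\mathcal K_\eta$ form the compact space $\mathcal K_\eta^{2^n-1}$, on which the regret is continuous for each loss. Minimax duality completes the proof. ■

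### Proof of Theorem 2(b)

Averaging the logarithms of $\lceil\sigma^2\rceil$ evaluations, recentring and adding Gaussian noise simulates one observation $\mathcal L(x)e^G$ with $G\sim\mathcal N(0,1)$. We work with these observations.

**Step 1: Experiments** Fix $\delta\in(0,1/2)$ and let $\eta=\delta/(C_0d)$ for a large universal constant $C_0$. An *experiment* is a tuple $\mathbf z=(z_0,\dots,z_{31})$, where $z_i=t_i(x_i,1)\in\mathcal C$ and $t_i\in[1,129]$. The learner observes $Y_i=\mathcal L(x_i)e^{G_i}$ and records whether $t_0Y_0>\max_{i\ge1}t_iY_i$.

Call the experiment a *hit* if $\min_i\mathcal L(x_i)\le\delta$. Its outcome $O$ is "hit" in that case and the recorded bit otherwise. Given a posterior, write $\pi(\mathbf z)$ for the probability of a hit and $I(\mathbf z)=I(S;O)$. We claim that some experiment satisfies
$$I(\mathbf z)+\pi(\mathbf z)\ge c/d^2.\tag{11}$$

**Step 2: Proof of the claim** Let $h_{\mathcal L}$ be the lift of $\mathcal L-\eta$, and define
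$$q_{\mathcal L}(\mathbf z)=\mathbb P_G\Big(h_{\mathcal L}(z_0)e^{G_0}>\max_{i\ge1}h_{\mathcal L}(z_i)e^{G_i}\Big),\qquad\phi_s=\mathbb E[q_{\mathcal L}\mid S=s],\qquad\phi=\mathbb E[q_{\mathcal L}].$$
As a function of $z_0$, each $\phi_s$ decreases along $U_s$.

When there is no hit, subtracting $\eta$ changes each $\log\mathcal L(x_i)$ by at most $2\eta/\delta$. The total variation distance between two unit-variance Gaussians is at most the distance between their means, so
$$|\phi_s(\mathbf z)-\mathbb P(O=1\mid S=s)|\le\mathbb P(\text{hit}\mid S=s)+64\eta/\delta.$$
By Pinsker's inequality, the variance of $\mathbb P(O=1\mid S)$ is at most $I(\mathbf z)$. Therefore
$$\mathbb E[(\phi_S(\mathbf z)-\phi(\mathbf z))^2]^{1/2}\le\sqrt{I(\mathbf z)}+\sqrt{\pi(\mathbf z)}+64\eta/\delta.\tag{12}$$

Let $\bar I$ and $\bar\pi$ be the means of $I$ and $\pi$ at the random experiment $(\tilde A,A_1,\dots,A_{31})$. Exchangeability gives $\mathbb E[\phi(A,A_1,\dots,A_{31})]\le1/32$. If $h_{\mathcal L}(A')\ge64\max_ih_{\mathcal L}(A_i)>0$, a union bound gives
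$$q_{\mathcal L}(A',A_1,\dots,A_{31})\ge1-31e^{-(\log64)^2/4}\ge1/2.$$
The event $h_{\mathcal L}(A_1)\le0$ forces a hit. Lemma 6(a) thus shows that $\mathbb E[\phi(A',A_1,\dots,A_{31})]\ge1/16-\bar\pi/2$. Applying Lemma 6(b) conditionally on the $A_i$ and using (12),
$$\frac1{32}-\frac{\bar\pi}2\le Cd\left(\sqrt{\bar I}+\sqrt{\bar\pi}+\frac{64}{C_0d}\right).$$
For large enough $C_0$ this implies $\bar I+\bar\pi\ge c/d^2$, which proves (11).

**Step 3: Finding a hit** At each stage, condition the prior on the recorded bits and on there having been no hit, and run an experiment satisfying (11). This policy depends only on the bits. In the analysis, treat "hit" as absorbing.

Over all stages up to the first hit, the expected information gains sum to at most $H(S)$, and the expected hit probabilities sum to at most one. Hence
$$\frac{ck}{d^2}\,\mathbb P(\text{no hit in }k\text{ experiments})\le H(S)+1.$$
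By (2), this probability is at most $0.001$ when $k=\lceil Cd^3\log(d/\delta)\rceil$.

The policies that map bit strings to experiments form a compact space. For each loss, the experiments that are not hits form an open set, on which the law of the bit is continuous. The probability of no hit is therefore lower semicontinuous in the policy. Minimax duality gives one randomised policy for which this probability is at most $0.001$ on all of $\mathscr F_0$.

**Step 4: Output** Return the queried point with the smallest observation. With probability at least $0.999$, all $32k$ Gaussians have modulus at most $g=\sqrt{2\log(64000k)}$. If there was also a hit, then
$$\mathcal L(\hat X)\le\delta e^{2g}\le\delta e^{2+g^2/2}\le Ck\delta.$$
Take $\delta=(\epsilon/(2d))^{C_1}$ for a large universal constant $C_1$. Then $Ck\delta\le\epsilon$, and the number of evaluations is $32k\lceil\sigma^2\rceil\le C\sigma^2d^3\log(d/\epsilon)$. ■

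## 9. Discussion

**Other observations** An unbiased observation in $[0,1]$ can be rounded at random to a Bernoulli variable with the same mean. Theorem 1(b) therefore holds for all such feedback.

**Computation** Minimax duality does not supply an efficient algorithm. We do not know whether the exact rate $d^3\log n$ is attainable in polynomial time.

**Other regimes** We have not optimised the thresholds on $d$, $n$ and $\epsilon$. Our lower bounds rely on the noise growing with the loss, so they do not improve the exponent $4/3$ known for homogeneous noise. The exact Bernoulli regret for intermediate values of $\mathcal L_\star$ is also left open.

## Appendix A. Radial isotropic position

The following is a special case of a classical fact (Tyler, 1987; Forster, 2002).

**Lemma 7** *Let $Q\in\mathbb R^d$ be bounded and have a bounded density, and let $D=d+1$. There is an invertible matrix $\Gamma$ such that $V=\Gamma(Q,1)/\|\Gamma(Q,1)\|$ satisfies $\mathbb E[VV^\top]=\mathrm{Id}/D$.*

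**Proof** Minimise $\mathbb E[\log\|\Gamma(Q,1)\|]$ subject to $\det\Gamma=1$. If $e=(e',e_0)$ is a leading right singular vector of $\Gamma$, the objective is at least
$$\log\|\Gamma\|_{\mathrm{op}}+\mathbb E[\log|\langle e',Q\rangle+e_0|].$$
The second term is bounded below uniformly over unit vectors $e$. Indeed, for small $\|e'\|$ the modulus is at least $1/2$, and otherwise $\langle e',Q\rangle$ has a uniformly bounded density.

The objective is thus continuous and coercive, so it has a minimiser. Differentiating along $e^{tH}\Gamma$ for symmetric traceless $H$ gives $\mathbb E[V^\top HV]=0$. Hence $\mathbb E[VV^\top]$ is a multiple of the identity, and its trace is one. ■

## Appendix B. A smooth density

Maps of the following form appear in Barthe's (1998) proof of the Brascamp–Lieb inequality.

**Lemma 8** *Let $V$ be a random unit vector in $\mathbb R^D$ with $\mathbb E[VV^\top]=\mathrm{Id}/D$. Let $T(g)=\mathbb E_V[V\tanh\langle g,V\rangle]$ and $G\sim\mathcal N(0,\mathrm{Id})$. Then $T(G)$ has a density $\rho\in W^{1,1}(\mathbb R^D)$, whose gradient vanishes almost everywhere on $\{\rho=0\}$, and $\int\|\nabla\rho\|^2/\rho\le CD^3$.*

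**Proof** The Jacobian of $T$ is
$$J(g)=\mathbb E_V[VV^\top\cosh^{-2}\langle g,V\rangle]\succeq e^{-2\|g\|}\,\mathrm{Id}/D.$$
So $T$ is a diffeomorphism onto its image, and $T(G)$ has a density $\rho$. The columns $h_i$ of $J^{-1}$ and their derivatives grow at most exponentially, which justifies Gaussian integration by parts.

Put $\Xi_i=\langle G,h_i(G)\rangle-\operatorname{div}h_i(G)$. For smooth, compactly supported $\phi$,
$$\mathbb E[\partial_i\phi(T(G))]=\mathbb E[\langle h_i,\nabla(\phi\circ T)\rangle(G)]=\mathbb E[\phi(T(G))\,\Xi_i].$$
Thus $\rho$ has weak gradient $-\rho(x)\,\mathbb E[\Xi\mid T(G)=x]$, and it suffices to show that $\mathbb E\|\Xi\|^2\le CD^3$. The Gaussian divergence identity $\mathbb E[\Xi_i^2]=\mathbb E[\|h_i\|^2+\operatorname{tr}((\nabla h_i)^2)]$ gives
$$\mathbb E\|\Xi\|^2\le\mathbb E\Big[\operatorname{tr}J^{-2}+\sum_{k=1}^D\|\partial_kJ^{-1}\|_F^2\Big].$$

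Now
$$\partial_kJ^{-1}=-\mathbb E_V\big[V_k\tanh''(\langle g,V\rangle)\,J^{-1}VV^\top J^{-1}\big].$$
The variables $\sqrt DV_k$ are orthonormal and $|\tanh''|\le1$. By Bessel's inequality and $\|V\|=1$,
$$\sum_k\|\partial_kJ^{-1}\|_F^2\le\frac{\mathbb E_V\|J^{-1}V\|^4}D\le\frac{\mathbb E_V[V^\top J^{-4}V]}D=\frac{\operatorname{tr}J^{-4}}{D^2}.$$

It remains to bound the traces. If $e$ is a unit eigenvector of $J$ with eigenvalue $\lambda$, then $D\lambda$ is the average of $\cosh^{-2}\langle g,V\rangle$ under the probability weight $D\langle V,e\rangle^2$. Applying Jensen's inequality and summing over an eigenbasis,
$$\operatorname{tr}J^{-q}\le D^{q+1}\,\mathbb E_V[\cosh^{2q}\langle g,V\rangle]\qquad(q=2,4).$$
For each $V$, the variable $\langle G,V\rangle$ is a standard Gaussian. Therefore
$$\mathbb E\|\Xi\|^2\le D^3\,\mathbb E[\cosh^4G_1+\cosh^8G_1]\le CD^3.\qquad■$$
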